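# Gated Hybrid Random Features: A Square Root in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random features does it take to estimate the softmax kernel with small relative error, with high probability, at each pair of inputs of length at most $r$? Known dimension-free guarantees require $\exp(\Omega(r^2))$ features, and the proven gain of hybrid random features is a factor polynomial in $r$. We construct an unbiased hybrid estimator with only $\exp(O(r\sqrt{\log r}))$ features. In high dimension every regular mechanism, meaning any average of i.i.d. features, needs $\exp(\Omega(r^2))$, so the advantage of hybridization is superpolynomial. We prove a matching lower bound for all hybrids built from independent Gaussian projections, including hierarchies of any fixed depth, with the right dependence on the failure probability. Our estimator has heavy tails. We show that they are unavoidable, and that its trade-off between tails and number of features is optimal among all feature maps, up to constants in the exponent.

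## 1 Introduction & Related Work

Let
$$\mathrm{SM}(\mathbf x,\mathbf y)=\exp(\mathbf x^\top\mathbf y),\qquad \mathbf x,\mathbf y\in\mathbb R^d,$$
be the softmax kernel. Random features (RFs) replace it by a dot product $\Psi_1(\mathbf x)^\top\Psi_2(\mathbf y)$ of random vectors. For inputs of length at most $r$ the kernel ranges from $e^{-r^2}$ to $e^{r^2}$, so the error of interest is relative. The Gaussian kernel differs from $\mathrm{SM}$ by a rescaling of the features, and everything below applies to it too.

Trigonometric RFs (Rahimi & Recht, 2007) are accurate where the kernel is large, and positive RFs (Choromanski et al., 2021) where it is small. Choromanski et al. (2022) combined them in *hybrid random features* (HRFs):
$$\widehat{\mathrm{SM}}=\sum_{k}\widehat\lambda_k\,\widehat{\mathrm{SM}}_k+\Big(1-\sum_k\widehat\lambda_k\Big)\widehat{\mathrm{SM}}_\star .\tag{1}$$
The base estimators $\widehat{\mathrm{SM}}_k,\widehat{\mathrm{SM}}_\star$ are unbiased. The coefficients $\widehat\lambda_k$ are RF estimators independent of them. The main theorem of that paper lowers the number of features sufficient for constant relative error on the sphere of radius $r$ from $O(e^{4r^2})$ to $O(e^{4r^2}/r^2)$. Its Appendix F mentions hierarchies of hybrids without studying them. This leaves the power of the idea undetermined:

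*Can hybrids escape the exponential dependence on $r^2$? Could a better choice of regular features do the same? Does nesting help further?*

We show that the answers are yes, no, and (at any fixed depth, up to constants in the exponent) no. For fixed small relative error and failure probability, in high dimension, the least number of features is as follows.

| Class of estimators | Number of features |
|---|---|
| Regular, with arbitrary i.i.d. features | $\exp(\Theta(r^2))$ |
| Unbiased and nonnegative | $\exp(\Theta(r^2))$ |
| Hybrid, from independent Gaussian projections | $\exp(\Theta(r\sqrt{\log r}))$ |
| Hierarchies of such hybrids, of fixed depth | $\exp(\Theta(r\sqrt{\log r}))$ |

A variance calculation cannot reveal this gain, because bounded relative variance already forces $\Omega(e^{r^2})$ features (Theorem 3.4). The gain comes from coefficients that are *exactly zero* with high probability. Such a coefficient removes a base estimator however wrong that estimator is.

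**Related Work:** Later RF mechanisms reduce variance by changing the feature functions (Likhosherstov et al., 2022), coupling the projections (Reid et al., 2023), or adapting their distribution to data (Farzam et al., 2026). To our knowledge, none has a dimension-free relative-error guarantee with $\exp(o(r^2))$ features. For $n$ points in dimension $O(\log n)$, polynomial approximation gives rank $n^{o(1)}$ when $r^2=o(\log n)$ (Alman & Song, 2023). Exponential lower bounds are known for streaming attention over long contexts (Chen et al., 2026) and for nonnegative kernel attention (Opazo, 2026). They do not apply to pointwise estimation with signed features.

The closest idea to our construction is the probabilistic threshold polynomial of Alman, Chan & Williams (2016). They multiply a randomized gate by a polynomial that behaves well only in a window, and balance the two costs. Their result separates values on two sides of a threshold, whereas we need relative accuracy at every value, from products of only two Monte Carlo averages. Square-root savings on the Boolean cube go back to Alman & Williams (2015; 2017). Our coefficients are a variant of spherical filters (Becker et al., 2016), and our base estimators use the polynomial features of Kar & Karnick (2012). Charikar & Siminelakis (2019) assign different hash families to different ranges of angles. Proving lower bounds by varying the correlation of the inputs is standard in locality-sensitive hashing (O'Donnell et al., 2011).

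## 2 Gated Hybrid Random Features

### 2.1 Preliminaries

Let $S(r)$ and $B(r)$ be the centered sphere and ball of radius $r\ge1$ in $\mathbb R^d$. For $0<\delta\le\frac12$ we write
$$\beta=r^2,\qquad L=\log(10/\delta),\qquad \Phi=\sqrt{\beta L\log(2+\beta/L)} .$$
For fixed $\delta$ and large $r$ we have $\Phi=\Theta(r\sqrt{\log r})$.

**Definition 2.1 (Accuracy).** An *estimator with $D$ features* is $\widehat{\mathrm{SM}}(\mathbf x,\mathbf y)=\Psi_1(\mathbf x)^\top\Psi_2(\mathbf y)$ for a random pair of maps $\Psi_1,\Psi_2$ into $\mathbb R^D$. It is *$(\epsilon,\delta)$-accurate* on a set $\mathcal C$ if
$$\mathbb P\big(|\widehat{\mathrm{SM}}(\mathbf x,\mathbf y)/\mathrm{SM}(\mathbf x,\mathbf y)-1|>\epsilon\big)\le\delta\quad\text{for all }\mathbf x,\mathbf y\in\mathcal C.$$
Its *relative $\alpha$-moment* on $\mathcal C$ is $\sup_{\mathbf x,\mathbf y\in\mathcal C}\mathbb E|\widehat{\mathrm{SM}}/\mathrm{SM}|^\alpha$.

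**Definition 2.2 (Regular estimators).** A *regular estimator of size $l$* has the form
$$\frac1m\sum_{i=1}^m\sum_{j=1}^l f_j(\mathbf x,\omega_i)\,g_j(\mathbf y,\omega_i),$$
where the $\omega_i$ are i.i.d. Their distribution and the measurable real functions $f_j,g_j$ are arbitrary, and may depend on $r$, $d$ and $m$.

**Definition 2.3 (Hybrids of order $h$).** An *atom of size $l$* is a random vector
$$Z(\mathbf x,\mathbf y)=\big(f_j(\mathbf G\mathbf x,\|\mathbf x\|,\zeta)\;g_j(\mathbf G\mathbf y,\|\mathbf y\|,\zeta)\big)_{j\le l}.$$
Here $\mathbf G$ is a standard Gaussian matrix with any finite number of rows, $\zeta$ is independent randomness, and $f_j,g_j$ are arbitrary measurable real functions. A *layer* is a finite family of independent atoms, not necessarily identically distributed. A *hybrid of order $h$ and size $l$* is a function of $h$ independent layers of such atoms that is affine in each layer separately. Its features are the monomials in its expansion.

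Complex features are covered by separating real and imaginary parts, which multiplies $l$ by at most four. The angular and bipolar Gaussian hybrids of Choromanski et al. (2022) have order two, with coefficients in one layer and base estimators in the other. Estimating the coefficients by hybrids gives higher orders. Coupled projections and data-dependent cluster indicators fall outside Definition 2.3.

### 2.2 The Algorithm

Map $\mathbf x,\mathbf y\in B(r)$ to the unit vectors
$$\mathbf u=\Big(\mathbf x/r,\ \sqrt{1-\|\mathbf x\|^2/r^2},\ 0\Big),\qquad \mathbf v=\Big(\mathbf y/r,\ 0,\ \sqrt{1-\|\mathbf y\|^2/r^2}\Big),$$
and let $t=\mathbf u^\top\mathbf v$, so that $\mathrm{SM}=e^{\beta t}$. For $\beta=a+b$ with $b>0$, the Gamma integral gives
$$e^{\beta t}=e^{at}\cdot\frac{b^{q+1}}{q!}\int_{-\infty}^{t}e^{b\tau}(t-\tau)^q\,d\tau .$$
The integrand is a polynomial in $t$, so the only obstacle to linearization is the upper limit. We cut the range of $\tau$ into windows. For each window we estimate $e^{at}$ by counting rare events, with a sample so small that no event is seen when the window lies well above $t$.

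Fix a moment parameter $\alpha\in(0,\frac1{10}]$, and assume $\beta\ge C_0L$ for a large absolute constant $C_0$. Positive RFs will handle the remaining cases. Set
$$a=\lceil\max(\Phi,4\alpha\beta)\rceil,\quad b=\beta-a,\quad q=2\lceil 5bL/a\rceil,\quad m=\big\lceil(100b/q)^{2q+2}\big\rceil .$$
The windows are $I_k=[\frac{k-1}a,\frac ka]$ for integers $-2a<k\le a$. The *gated hybrid estimator* is (1) with the ingredients below. All samples are independent.

### 2.3 Base estimators: local polynomials

For window $k$, draw $\tau$ uniformly from $I_k$ and standard Gaussian vectors $\omega_1,\dots,\omega_q$. Let
$$Z_k=\frac{e^{7a}b^{q+1}e^{b\tau}}{a\,q!}\prod_{j=1}^q\omega_j^\top(\mathbf u,\tau)\prod_{j=1}^q\omega_j^\top(\mathbf v,-1).$$
This is a single feature, with mean
$$B_k=e^{7a}\frac{b^{q+1}}{q!}\int_{I_k}e^{b\tau}(t-\tau)^q\,d\tau .$$

We make it unbiased for $\mathrm{SM}$ by a rare correction, a standard device (see Rhee & Glynn, 2015). Let $Z_+=\exp\big(\omega^\top(\mathbf x+\mathbf y)-\frac12\|\mathbf x\|^2-\frac12\|\mathbf y\|^2\big)$ be one positive RF, with $\omega$ standard Gaussian. Let $\chi\sim\mathrm{Bernoulli}(\eta)$, where $\eta>0$ is small and is fixed in Appendix A. Define $\widehat{\mathrm{SM}}_k$ as the average of $m$ copies of
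$$Z_k+\frac\chi\eta(Z_+-Z_k),$$
and $\widehat{\mathrm{SM}}_\star$ as one copy of $\frac\chi\eta Z_+$. The correction serves only to remove bias and contributes nothing to accuracy.

### 2.4 Coefficients: gates that count rare events

Let $\omega$ be standard Gaussian and let $E,E'$ be exponential variables of mean one. Define $\widehat\lambda_k$ as the average of $n_k=\lceil e^{7a-k}\rceil$ copies of
$$\mathbf 1\big[\sqrt a\,\omega^\top\mathbf u+E\ge4a\big]\cdot\mathbf 1\big[\sqrt a\,\omega^\top\mathbf v+E'\ge4a\big].$$
All coefficients have the same mean, which is close to $e^{a(t-7)}$. They differ only in their sample sizes.

## 3 Theoretical guarantees

Our main result is the following.

**Theorem 3.1 (Subexponentially many features).** For all $d$, $r\ge1$, $\delta\le\frac12$ and $\alpha\in(0,1]$, there is an unbiased estimator of the form (1), of order two and size two, with
$$\exp\big(O(\Phi+L+\alpha r^2)\big)$$
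features, which is $(\delta,\delta)$-accurate on $B(r)$ and has relative $\alpha$-moment at most $8$. The implied constant is absolute.

Taking $\alpha=1/r^2$ and fixed $\delta$ gives $\exp(O(r\sqrt{\log r}))$ features. We note two consequences.

- For any $n$ queries and $n$ keys in $B(r)$, some matrix of this rank matches $99\%$ of the softmax kernel matrix to within $1\%$. The rank is $n^{o(1)}$ whenever $r^2=o(\log^2n/\log\log n)$.
- With $\delta=1/(300n)$, all $n$ attention weights of a given query are positive and correct to within $1\%$, with probability at least $0.99$. This uses more than $n$ features, so it concerns the expressive power of linear attention rather than its speed.

None of the lower bounds below assumes unbiasedness. In them, $C_1$ is a large absolute constant.

**Theorem 3.2 (Regular estimators).** For every $l$ there are $c,\delta_0>0$ such that the following holds for $d\ge C_1r^6$. Every regular estimator of size $l$ that is $(\frac12,\delta_0)$-accurate on $S(r)$ has $m\ge c\,e^{r^2/8}$.

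**Theorem 3.3 (Hybrids of fixed order).** For all $h,l$ there are $c,\delta_0>0$ such that the following holds for $d\ge2$ and $\delta\le\delta_0$. If a hybrid of order $h$ and size $l$ with $N\ge1$ atoms is $(\frac12,\delta)$-accurate on $S(r)$, then $\log N\ge c\,\Phi-L$.

The key step shows that, on an interval of inner products of width about $L/(L+\log N)$, any layer can be replaced by a random polynomial of low degree (Lemma D.1). Such a polynomial cannot grow as fast as the kernel.

The next bound holds for all feature maps and follows from classical rank inequalities.

**Theorem 3.4 (Arbitrary estimators).** Let $d\ge C_1r^6$ and $\delta\le\frac14$. Suppose an estimator with $D$ features is $(\frac12,\delta)$-accurate on $S(r)$.

1. If $\delta\ge e^{-r^2}$, then $D\ge\lfloor\delta^{-1/2}/10\rfloor$.
2. If its relative $\alpha$-moment is at most $8$ for some $\alpha\in(0,1]$, then $D\ge e^{\alpha r^2}/540$.

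With $\alpha=1$, part 2 covers unbiased nonnegative estimators, and all estimators with relative root mean squared error at most $7$. Combining the theorems gives tight answers.

**Corollary 3.5.** Let $d\ge C_1r^6$.

1. Fix $h,l\ge2$. There is $\delta_0>0$ such that, for $e^{-r^2}\le\delta\le\delta_0$ and $\delta\le\epsilon\le\frac12$, the least number of features of a hybrid of order $h$ and size $l$ that is $(\epsilon,\delta)$-accurate on $B(r)$ is $\exp(\Theta(\Phi))$.
2. Fix $\delta\le\frac14$, and let $r$ be large and $\sqrt{\log r}/r\le\alpha\le1$. Among *all* estimators that are $(\delta,\delta)$-accurate on $B(r)$ with relative $\alpha$-moment at most $8$, the least number of features is $\exp(\Theta(\alpha r^2))$.

## 4 Conclusion

Hybridization reduces the logarithm of the number of features from $r^2$ to $r\sqrt{\log r}$, and further nesting to a fixed depth changes only the constant. The constants in our construction are large, and we make no claim about its performance at practical values of $r$. We have not proved that $\exp(\Omega(r\sqrt{\log r}))$ features are necessary for arbitrary feature maps without a moment condition. That is a question about matrix rigidity (see Alman & Williams, 2017), and we leave it open.

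# APPENDIX

## A Proof of Theorem 3.1

Write $K=\mathrm{SM}(\mathbf x,\mathbf y)=e^{\beta t}$.

Suppose first that $\beta<C_0L$ or $\alpha>\frac1{10}$. Since $\mathbb EZ_+^2/K^2=e^{\|\mathbf x+\mathbf y\|^2}\le e^{4\beta}$, the average of $\lceil e^{4\beta+3L}\rceil$ positive RFs has the required properties, by the inequalities of Chebyshev and Jensen.

Otherwise we use the gated hybrid estimator. It is unbiased because its base estimators are unbiased and independent of the coefficients. For large $C_0$ we have $52L\le a\le\beta/2$. Hence
$$a\le b,\qquad 10L\le\frac{10bL}{a}\le q,\qquad q+1\le\frac{13bL}a\le\frac b4 .\tag{2}$$

**Number of features.** We have $\sum_kn_k\le2e^{9a}$, and each base sample has two features. So there are at most $10me^{9a}$ features. By (2), $q\le13\beta L/a$ and $b/q\le\beta/L$. Thus $\log m=O(\Phi^2/a)=O(a)$, which gives the claimed count.

**The gates.** Let $G=\omega^\top\mathbf u$ and $G'=\omega^\top\mathbf v$. The common mean of the coefficients is
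$$\lambda=\mathbb E\big[\min(1,e^{\sqrt aG-4a})\min(1,e^{\sqrt aG'-4a})\big].$$
Without the minima this equals $\lambda_0=e^{a(t-7)}$. Under the law tilted by $e^{\sqrt a(G+G')}$, each of $G,G'$ has unit variance and mean $\sqrt a(1+t)\le2\sqrt a$. Each therefore exceeds $4\sqrt a$ with probability at most $\frac12e^{-2a}$. Hence
$$(1-e^{-2a})\lambda_0\le\lambda\le\lambda_0 .\tag{3}$$
In particular $\mathbb P(\widehat\lambda_k\ne0)\le n_k\lambda_0\le2e^{at-k}$.

For $\nu\ge0$ let $\mathcal A_\nu$ be the set of windows with $k\le at+\nu$. Summing a geometric series gives
$$\mathbb P(\widehat\lambda_k\neq0\text{ for some }k\notin\mathcal A_\nu)\le4e^{-\nu}.\tag{4}$$
Let $\widehat B_k$ be the average of the $m$ copies of $Z_k$, and put
$$\widehat K=\sum_k\widehat\lambda_k\widehat B_k,\qquad S_\nu=\frac1K\sum_{k\in\mathcal A_\nu}\widehat\lambda_k\widehat B_k .$$
The estimator equals $\widehat K$ when all the coins $\chi$ are zero. Outside the event in (4), $\widehat K/K=S_\nu$. We now bound three sources of error in $S_L$.

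**Truncation of the integral.** Let $\psi(s)=be^{-bs}(bs)^q/q!$. This is a Gamma density on $[0,\infty)$, and it is nonnegative on $\mathbb R$ because $q$ is even. We have
$$\lambda_0B_k/K=\int_{I_k}\psi(t-\tau)\,d\tau .$$
As $\tau$ runs over the windows of $\mathcal A_\nu$, the variable $s=t-\tau$ stays in $[-\nu/a,\infty)$. For $\nu=L$ it covers $[0,1]$.

By the Chernoff bound and (2), $\int_1^\infty\psi\le2^{q+1}e^{-b/2}\le e^{-q}$. With $z=b\nu/a$,
$$\int_{-\nu/a}^0\psi\le\frac{e^zz^{q+1}}{(q+1)!}.\tag{5}$$
For $\nu=L$ we have $z\le q/10$, so (5) is at most $e^{q/10}(e/10)^{q+1}\le e^{-q}$. Together with (3), this gives
$$\Big|\sum_{k\in\mathcal A_L}\lambda B_k/K-1\Big|\le e^{-q}+e^{-2a}\le2e^{-2L}.\tag{6}$$

**Noise in the coefficients.** We have $\mathbb E|\widehat\lambda_k-\lambda|\le\sqrt{\lambda_0/n_k}\le\lambda_0e^{(k-at)/2}$, and $k\le a\tau+1$ for $\tau\in I_k$. Therefore
$$\sum_{k\in\mathcal A_L}\frac{B_k}K\,\mathbb E|\widehat\lambda_k-\lambda|\le\sqrt e\int_{-L/a}^\infty e^{-as/2}\psi(s)\,ds\le\sqrt e\Big(e^{L/2-q}+\big(1+\tfrac a{2b}\big)^{-q-1}\Big)\le2e^{-2L}.\tag{7}$$
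The last step uses $\log(1+\frac a{2b})\ge\frac a{3b}$ and $qa/b\ge10L$.

**Noise in the base estimators.** For a standard Gaussian $\omega$ and fixed vectors $\mathbf p,\mathbf p'$, we have $\mathbb E(\omega^\top\mathbf p)^2(\omega^\top\mathbf p')^2\le3\|\mathbf p\|^2\|\mathbf p'\|^2$. For $(\mathbf u,\tau)$ and $(\mathbf v,-1)$ this is at most $30$. There are $3a$ windows, and $\tau\le t+\nu/a$ on those of $\mathcal A_\nu$. Hence
$$\sum_{k\in\mathcal A_\nu}\frac{\lambda_0}K\,\mathbb E|\widehat B_k-B_k|\le\frac{3b^{q+1}30^{q/2}}{q!\sqrt m}\,e^{b\nu/a}\le\frac{(30b/q)^{q+1}}{\sqrt m}\,e^{b\nu/a}\le e^{b\nu/a-q}.\tag{8}$$
Here we used $q!\ge(q/e)^q$ and $3q\le2^q$. For $\nu=L$ the bound is at most $e^{-9L}$.

**Accuracy.** Since $\widehat\lambda_k$ and $\widehat B_k$ are independent, (6)–(8) give $\mathbb E|S_L-1|\le5e^{-2L}$. Thus $|S_L-1|>e^{-L}$ with probability at most $5e^{-L}$. Choose $\eta\le e^{-L}/(3am+1)$, so that some coin equals one with probability at most $e^{-L}$. With (4), the relative error exceeds $e^{-L}\le\delta$ with probability at most $10e^{-L}=\delta$.

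**The moment.** For every $\nu\ge0$, the right side of (5) is at most $e^{2z}$. With (8), this gives $\mathbb E|S_\nu|\le3e^{2b\nu/a}$. Note that $2b/a+1\le2\beta/a\le1/(2\alpha)$. Markov's inequality and (4) now yield
$$\mathbb P\big(|\widehat K|/K>3e^{\nu/(2\alpha)}\big)\le5e^{-\nu}.$$
So $W=(|\widehat K|/(3K))^\alpha$ satisfies $\mathbb P(W>y)\le5y^{-2}$ for $y\ge1$. It follows that $\mathbb E|\widehat K/K|^\alpha\le6\cdot3^\alpha\le7$.

Finally, $(\widehat{\mathrm{SM}}-\widehat K)/K=\sum_j\frac{\chi_j}\eta R_j$, where the sum is over the coins. The $R_j$ do not involve the coins or $\eta$, and their first absolute moments are bounded uniformly over inputs in $B(r)$. The $\alpha$-th absolute moment of this sum is at most $\eta^{1-\alpha}\sum_j\mathbb E|R_j|^\alpha$, which is at most $1$ for small $\eta$. Subadditivity of $|\cdot|^\alpha$ completes the proof. ∎

## B Low-rank variables under a change of correlation

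A *rank-$l$ variable* is $M=f(X,\zeta)^\top g(Y,\zeta)$. Here $f,g$ are measurable maps into $\mathbb R^l$, the vectors $X,Y$ are standard Gaussian of the same finite dimension, and $\zeta$ is independent of them. Under $\mathbb P_t$ the pairs $(X_i,Y_i)$ are independent and jointly Gaussian with correlation $t$. We write $M^t$ for a sample under $\mathbb P_t$ and $\mu$ for standard Gaussian measure. For a real random variable $\xi$ we put
$$[\xi]=\mathbb E\min(1,\xi^2).$$

We use two standard facts (O'Donnell, 2014, Chapter 11).

- **Hypercontractivity.** $\mathbb P_\rho(X\in A,\,Y\in B)\le(\mu(A)\mu(B))^{1/(1+|\rho|)}$.
- **Hermite expansion.** For $\varphi,\varphi'\in L^2(\mu)$, we have $\mathbb E_\rho\,\varphi(X)\varphi'(Y)=\sum_nc_n\rho^n$ with $\sum_n|c_n|\le\|\varphi\|_2\|\varphi'\|_2$.

**Lemma B.1 (Truncation).** Let $M$ have rank $l$, and let $z>0$ and $Q\ge2$. After enlarging $\zeta$, there is an event $\mathcal G$, determined by $(X,Y,\zeta)$, such that $\overline M=M\mathbf 1_{\mathcal G}$ satisfies:

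1. $|\overline M|\le lz$.
2. $\mathbb P_\rho(\mathcal G^c)\le11l\,Q^{2|\rho|}\big(\mathbb P_0(|M|>z)+1/Q\big)$ for $|\rho|\le1$.
3. $\mathbb E_\rho\overline M=\sum_nc_n\rho^n$ for $|\rho|<1$, with $\sum_n|c_n|\le lz\sqrt{3lQ}$.

*Proof.* All three statements survive averaging, so we condition on the original $\zeta$. Let $p(x)=\mu\{y:|M(x,y)|>z\}$ and $J=\lceil\log_2Q\rceil$. The *class* $j(x)$ is the largest $j\in\{0,\dots,J\}$ with $p(x)\le2^{-j}$. Then $2^{-j(x)}\le2p(x)+1/Q$.

For each class $j\ge1$ run $J$ independent trials. Trial $i$ draws $n=2^{j-1}$ points $y_1,\dots,y_n$ from $\mu$ and sets
$$B_{ji}=\big\{y:\ g(y)\notin l\cdot\mathrm{conv}(\pm g(y_1),\dots,\pm g(y_n))\big\}.$$
Among any $n+1$ vectors in $\mathbb R^l$, choose a basis of their span of maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. So at most $l$ of the vectors lie outside $l$ times the symmetric convex hull of the rest. By exchangeability,
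$$\mathbb E\mu(B_{ji})\le\frac l{n+1}\le l\,2^{1-j}.$$

A trial *succeeds* for a point $x$ of class $j$ if $|M(x,y_k)|\le z$ for all $k\le n$. This has probability at least $\frac12$, and it implies $|M(x,y)|\le lz$ for all $y\notin B_{ji}$. Let $A_{ji}$ be the set of points of class $j$ whose first success is trial $i$. Put all remaining points, including class $0$, in a set $A_0$, and let $B_0$ be the whole space.

This gives at most $J^2+1\le3Q$ pairs $(A,B)$, whose sets $A$ form a partition. Let $\mathcal G$ be the event that $(X,Y)$ lies in one of the sets $A\times B^c$. Statement 1 follows.

Failure of the first $i-1$ trials has probability at most $2^{1-i}$ and is independent of $B_{ji}$. Therefore
$$\mathbb E\sum_{(A,B)}\mu(A)\mu(B)\le4l\,\mathbb E\,2^{-j(X)}+2^{-J}\le8l\big(\mathbb P_0(|M|>z)+1/Q\big).$$
For $s\in(0,1]$ we have $s^{1/(1+|\rho|)}\le s^{1-|\rho|}\le Q^{2|\rho|}(s+Q^{-2})$. Applying hypercontractivity to each pair and summing gives statement 2.

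Given the trials, $\overline M$ is a kernel on $L^2(\mu)$ of rank at most $3lQ$ and Hilbert–Schmidt norm at most $lz$. Its singular values therefore sum to at most $lz\sqrt{3lQ}$. Its singular value decomposition holds $\mathbb P_\rho$-almost surely, since $\mathbb P_\rho\ll\mathbb P_0$ for $|\rho|<1$. The Hermite expansion of each term gives statement 3. ∎

**Lemma B.2 (Transfer of tails).** Let $M$ have rank $l$. For $s,t\in[0,\frac12]$, $z>0$ and $Q\ge2$,
$$\mathbb P_s(|M|>lz)\le11l\,Q^{4|s-t|}\big(\mathbb P_t(|M|>z)+1/Q\big),\tag{9}$$
$$[M^s]\le11l^3Q^{4|s-t|}\big([M^t]+1/Q\big).\tag{10}$$

*Proof.* Write $X=\sqrt t\,W+\sqrt{1-t}\,X'$ and $Y=\sqrt t\,W+\sqrt{1-t}\,Y'$ with $W$ an independent standard Gaussian, and include $W$ in $\zeta$. Independent $X',Y'$ give $\mathbb P_t$. Correlation $\rho=(s-t)/(1-t)$ between them gives $\mathbb P_s$, and $|\rho|\le2|s-t|\le1$. So (9) follows from statements 1 and 2 of Lemma B.1.

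For (10), integrate (9) against $2z\,dz$ on $[0,1]$ and use $[M]\le l^2[M/l]$. ∎

We also need a concentration estimate. Let $X,Y\in\mathbb R^d$ have law $\mathbb P_t$, and put $\mathbf x=rX/\|X\|$ and $\mathbf y=rY/\|Y\|$. By Bernstein's inequality, $\|X\|^2$, $\|Y\|^2$ and $X^\top Y$ all lie within $d/(10\beta)$ of their means, except with probability $6e^{-\Omega(d/\beta^2)}$. Thus, for $d\ge C_1\beta^3$,
$$\mathbb P_t\big(|\mathbf x^\top\mathbf y-\beta t|>1\big)\le e^{-3\beta}.\tag{11}$$

## C Proof of Theorem 3.2

Constants $C$ depend only on $l$, and $\delta=\delta_0$ is small in terms of $l$. By decreasing $c$ we may assume that $\beta$ is large. Suppose, for a contradiction, that $Q=m/\delta\le e^{\beta/8}$. Write $\widehat{\mathrm{SM}}=\sum_{i\le m}M_i$ with i.i.d. terms, and let the $M_i'$ be independent copies.

For fixed inputs, $|\sum_i(M_i-M_i')|\le\mathrm{SM}$ with probability at least $1-2\delta$. For independent symmetric variables, Lévy's inequality states that
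$$\mathbb P(\max_i|\xi_i|>z)\le2\,\mathbb P\Big(\Big|\sum_i\xi_i\Big|>z\Big)$$
(Ledoux & Talagrand, 1991, Proposition 2.3). Hence
$$m\,\mathbb P(|M_1-M_1'|>\mathrm{SM})\le-\log(1-4\delta)\le8\delta .$$

Now draw the inputs as in (11). Then $M_1-M_1'$ is a rank-$2l$ variable, and for every $t\in[0,\frac12]$,
$$\mathbb P_t\big(|M_1-M_1'|>e^{\beta t+1}\big)\le9/Q .$$
Let $s\in\{\frac38,\frac12\}$ and $H=2le^{\beta s+1}$. For $z\in[e^{-\beta s},1]$, apply (9) with $t=s+\beta^{-1}\log z$. Since $Q^{4(s-t)}\le z^{-1/2}$, we get
$$\mathbb P_s(|M_1-M_1'|>zH)\le Cz^{-1/2}/Q .$$
Integrating over $z$ and using $e^{-\beta s}\le1/Q$ gives $\mathbb E_s\min(1,|M_1-M_1'|/H)\le C/Q$. Since $\widehat{\mathrm{SM}}-mM_1=\sum_i(M_i-M_1)$, subadditivity gives
$$\mathbb E_s\min\big(1,|\widehat{\mathrm{SM}}-mM_1|/H\big)\le C\delta .$$

So $|\widehat{\mathrm{SM}}-mM_1|\le e^{\beta s-1}/4$ except with probability $C\delta$. By accuracy and (11),
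$$\mathbb P_s\big(e^{\beta s}/11\le mM_1\le5e^{\beta s}\big)\ge1-C\delta,\qquad s\in\{\tfrac38,\tfrac12\}.\tag{12}$$
But $mM_1$ has rank $l$. Apply (9) to it from $t=\frac38$ to $s=\frac12$, with $1/\delta$ in place of $Q$:
$$\mathbb P_{1/2}\big(|mM_1|>5le^{3\beta/8}\big)\le C\sqrt\delta .$$
For small $\delta$, this and (12) force $e^{\beta/8}\le55l$, which is false for large $\beta$. ∎

## D Proof of Theorem 3.3

On $S(r)$, the law of an atom depends only on $t=\mathbf x^\top\mathbf y/\beta$, because $(\mathbf G\mathbf x/r,\mathbf G\mathbf y/r)$ has law $\mathbb P_t$. Every linear functional of an atom is a rank-$l$ variable. We write $Z^t$ for a layer sampled at $t$.

We use $\mathbb P(|\xi|\ge1)\le[\xi]$ and $[\xi+\xi']\le2[\xi]+2[\xi']$. For independent symmetric $\xi_i$ we also have
$$\frac1{48}\min\Big(1,\sum_i[\xi_i]\Big)\le\Big[\sum_i\xi_i\Big]\le\sum_i[\xi_i].\tag{13}$$
For the upper bound, discard the event that some $|\xi_i|>1$ and add the variances of the truncated terms. For the lower bound, condition on the values $|\xi_i|$. The Paley–Zygmund inequality gives $(\sum\xi_i)^2\ge\frac12\sum\xi_i^2$ with probability at least $\frac1{12}$. Moreover,
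$$\mathbb E\min\Big(1,\sum_i\xi_i^2\Big)\ge1-\prod_i(1-[\xi_i])\ge\frac12\min\Big(1,\sum_i[\xi_i]\Big).$$

### D.1 Replacing a layer by a random polynomial

**Lemma D.1.** Let $Z$ be a layer of at most $N$ atoms of size $l$. Let $Q\ge\max(2,N)$ and $0<w\le\frac12$, and let $q$ be an integer with $w^q\le Q^{-2}$. Put $T=4^q$, $\kappa=N/Q$ and $A=C_lQ^{8w}$, for a suitable constant $C_l\ge1$.

There is a random vector-valued polynomial $\mathbf P$ of degree at most $q$ such that, for every real affine function $S$ and every $s\in[0,w]$,
$$[S(\mathbf P(s))/T]\le A\big([S(Z^s)]+\kappa\big),\qquad[S(Z^s)/T]\le A\big([S(\mathbf P(s))]+\kappa\big).$$

The polynomial does not depend on $S$. This is what allows us to replace several layers in turn.

*Proof.* Constants $C$ depend only on $l$. Let $s_j=jw/q$ for $0\le j\le q$, and let $\Lambda_j$ be the Lagrange basis for these nodes. On $[0,w]$ we have $|\Lambda_j|\le\binom qj$. So $\sum_j|\Lambda_j|\le2^q$ and $(q+1)|\Lambda_j|\le T$.

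For each atom $i$, independently, draw three samples $U_i,V_i,V_i'$ at correlation $0$. Also draw a uniform index $J_i\in\{0,\dots,q\}$ and a sample $W_i$ at correlation $s_{J_i}$. Define
$$\mathbf P_i(s)=U_i+(q+1)\Lambda_{J_i}(s)(W_i-U_i)+V_i-V_i' .$$
Write $S(z)=c_0+\sum_ic_i^\top z_i$, and put
$$\Delta_i=c_i^\top(V_i-V_i'),\qquad \sigma=\min\Big(1,\sum_i[\Delta_i]\Big).$$
Take $Z^s$ independent of $\mathbf P$. The lemma follows at once from three estimates:
$$\sigma\le C\,[S(\mathbf P(s))],\tag{14}$$
$$\sigma\le CQ^{4w}\big([S(Z^s)]+\kappa\big),\tag{15}$$
$$\big[(S(Z^s)-S(\mathbf P(s)))/T\big]\le CQ^{4w}(\sigma+\kappa).\tag{16}$$

*Proof of (14).* We have $S(\mathbf P(s))=R+\Delta$, where $\Delta=\sum_i\Delta_i$ is symmetric and independent of $R$. Hence
$$[\Delta]\le[2\Delta]\le2[R+\Delta]+2[R-\Delta]=4[S(\mathbf P(s))].$$
Now apply (13).

*Proof of (15).* Let $\Delta_i^s$ be the difference of two independent copies of $c_i^\top Z_i^s$. By (13), $\min(1,\sum_i[\Delta_i^s])\le192\,[S(Z^s)]$. Each difference is a rank-$2l$ variable in the concatenated Gaussian vectors. So (10) gives $[\Delta_i]\le CQ^{4w}([\Delta_i^s]+1/Q)$. Summing over $i$ gives (15).

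*Proof of (16).* Treat $U_i$ as auxiliary randomness. Then $M_i=c_i^\top(Z_i-U_i)$ has rank $l+1$, and $M_i^0$ has the law of $\Delta_i$. We have
$$S(Z^s)-S(\mathbf P(s))=\sum_i\Big(M_i^s-(q+1)\Lambda_{J_i}(s)M_i^{s_{J_i}}\Big)-\Delta .\tag{17}$$
The two samples of $M_i$ share $U_i$. We use only their marginal laws and independence across $i$.

Truncate $M_i$ by Lemma B.1 with $z=1$, and put $e_i=Q^{4w}([\Delta_i]+1/Q)$. For $t\in[0,w]$, that lemma and (10) give
$$\mathbb P_t(\overline M_i\ne M_i)\le Ce_i,\qquad\mathbb E_t\overline M_i^{\,2}\le(l+1)^2[M_i^t]\le Ce_i .$$
By statement 3 of the lemma, $F_i(t)=\mathbb E_t\overline M_i$ is within $C\sqrt Q\,w^{q+1}\le C/Q$ of a polynomial of degree at most $q$ on $[0,w]$.

Let $\xi_i$ be the $i$-th term of the sum in (17), with both samples truncated, divided by $T$. Then $\mathbb E\xi_i^2\le Ce_i$. Since interpolation reproduces polynomials of degree at most $q$,
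$$|\mathbb E\xi_i|=\frac1T\Big|F_i(s)-\sum_j\Lambda_j(s)F_i(s_j)\Big|\le\frac{(1+2^q)\,C}{TQ}\le\frac CQ .$$
Therefore $\mathbb E(\sum_i\xi_i)^2\le C\sum_ie_i+C\kappa^2$. Truncation changes the sum with probability at most $C\sum_ie_i$, and $[\Delta]\le\sum_i[\Delta_i]$ by (13). Since $\kappa\le1$, the left side of (16) is at most $CQ^{4w}(\sum_i[\Delta_i]+\kappa)$. It is also at most $1$, which gives (16). ∎

### D.2 Completing the proof

Choose
$$Q=Ne^L,\qquad z=\frac{\log Q}L\ge1,\qquad w=\frac1{32hz},\qquad q=\Big\lceil\frac{2\log Q}{\log(1/w)}\Big\rceil .$$
Then $\kappa\le\delta$ and $A^{2h}=C_l^{2h}e^{L/2}$. For small $\delta_0$ we thus have $8hA^{2h}\delta<\frac12$.

Let $\widehat K^s$ be the estimator sampled at correlation $s$. Let $\Pi(s)$ be the result of substituting, for each layer, its independent polynomial from Lemma D.1. Then $\Pi$ is a random polynomial of degree at most $hq$.

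Given the other layers, the estimator is an affine function of the remaining one. So we can apply Lemma D.1 to one layer at a time and average. For all $H>0$ and $s\in[0,w]$ this gives
$$\Big[\frac{\Pi(s)}{T^hH}\Big]\le A^h\Big(\Big[\frac{\widehat K^s}H\Big]+h\delta\Big),\qquad\Big[\frac{\widehat K^s}{T^hH}\Big]\le A^h\Big(\Big[\frac{\Pi(s)}H\Big]+h\delta\Big).\tag{18}$$

Put $H_0=2e^{\beta w/2}/\sqrt\delta$. For $s\le w/2$, accuracy gives $[\widehat K^s/H_0]\le2\delta$. By (18), $|\Pi(s)|\ge T^hH_0$ has probability at most $3hA^h\delta$. By Markov's inequality, except with probability $6hA^h\delta$, we have $|\Pi|<T^hH_0$ on a subset of $[0,w/2]$ of measure at least $w/4$.

The Remez inequality states that a polynomial $P$ of degree at most $n$ satisfies
$$\sup_I|P|\le(4|I|/|E|)^n\sup_E|P|$$
for every subset $E$ of positive measure of an interval $I$ (Borwein & Erdélyi, 1995, Section 5.1). On the event above, it gives $|\Pi(w)|\le16^{hq}T^hH_0$.

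With $H_1=16^{hq}T^hH_0/\sqrt\delta$ we therefore have $[\Pi(w)/H_1]\le7hA^h\delta$. The second inequality in (18) yields
$$\mathbb P\big(|\widehat K^w|\ge T^hH_1\big)\le8hA^{2h}\delta<\tfrac12 .$$
On the other hand, $\widehat K^w\ge e^{\beta w}/2$ with probability at least $1-\delta\ge\frac12$. Hence $e^{\beta w}/2\le T^hH_1$, that is, $e^{\beta w/2}\le4\cdot16^{2hq}/\delta$.

Taking logarithms, with $C$ now depending on $h$,
$$\frac\beta{64hz}\le L+6hq\le\frac{CzL}{\log(32z)},\qquad\text{so}\qquad\frac\beta L\log(32z)\le Cz^2 .$$
In particular $\beta/L\le Cz^2$, and hence $\log(2+\beta/L)\le C\log(32z)$. Substituting this back gives $\Phi^2\le C(zL)^2$. Since $zL=\log N+L$, the theorem follows. ∎

## E Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Let $n\le e^\beta$. By (11) with $t=0$ and a union bound, there are points $\mathbf x_1,\dots,\mathbf x_n\in S(r)$ with $|\mathbf x_i^\top\mathbf x_j|\le1$ for $i\ne j$. The matrix $M_{ij}=\widehat{\mathrm{SM}}(\mathbf x_i,\mathbf x_j)$ has rank at most $D$.

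For part 1, take $n=\lfloor\delta^{-1/2}/10\rfloor\le e^{\beta/2}/10$. With positive probability all entries have relative error at most $\frac12$. Each diagonal entry is then at least $e^\beta/2$. The other entries of its row have absolute sum at most $\frac32en<e^\beta/2$. So $M$ is invertible and $D\ge n$.

For part 2 we use the bound of Fan & Hoffman (1954), in which zero rows are omitted:
$$\operatorname{rank}M\ge\sum_i\frac{|M_{ii}|}{\sum_j|M_{ij}|}.$$
To see it, scale each row to have absolute sum one and a nonnegative diagonal entry. All eigenvalues then have modulus at most one, so the trace is at most the rank.

Take $n=\lceil e^{\alpha\beta}/90\rceil$. For each $i$,
$$\mathbb E\Big(\sum_{j\ne i}|M_{ij}|\Big)^\alpha\le8e(n-1)\le e^{\alpha\beta}/4 .$$
So with probability at least $\frac34-\delta\ge\frac12$, we have both $\sum_{j\ne i}|M_{ij}|\le e^\beta$ and $M_{ii}\ge e^\beta/2$. Row $i$ then contributes at least $\frac13$ to the bound. Taking expectations gives $D\ge n/6$. ∎

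*Proof of Corollary 3.5.* In part 1 we have $L=O(\Phi)$, so Theorem 3.1 with $\alpha=1/\beta$ gives the upper bound. After unused atoms are removed, a hybrid with $D$ features has at most $hD$ atoms. Theorem 3.3 thus gives $c\,\Phi\le\log D+\log h+L$. For small $\delta_0$, part 1 of Theorem 3.4 gives $\log h\le L\le3\log D$. Hence $\log D\ge c\,\Phi/7$.

In part 2 we have $\Phi+L=O(\alpha r^2)$. The claim follows from Theorem 3.1 and part 2 of Theorem 3.4. ∎
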